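\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\S{{\mathcal S}}
\def\I{{\mathbb I}}
\def\R{{\mathbb R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of the Regret Bound\\ for Generalized Mondrian Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhan, Wang and Xia bounded the regret of Mondrian forests under a general loss, using the VC dimension of trees and chaining. We give a short proof that treats each leaf as a problem in one real variable. For every convex loss it yields their inequality, with $(1+\lambda_n)^d$ improved to $(1+\lambda_n)^{d/2}$, where $\lambda_n$ is the stopping time and $d$ the dimension. When only the risk is convex, it yields their inequality unless the Lipschitz constant of the loss is exponentially large in $(1+\lambda_n)^d$. The original statement makes no such exception, and we show by an example that it is false without one.
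\end{abstract}

\section{Introduction}

A random forest \citep{breiman} predicts by averaging randomized trees. Its analysis is easiest when the partitions ignore the data, as they do in the Mondrian forest \citep{lrt}, which is built on the process of \citet{royteh}. For least squares regression, \citet{mgs} found the law of a Mondrian cell and obtained minimax rates, and \citet{cku} developed inference.

\citet{zwx} extended the method to general losses. Their main theorem (Theorem~2 in the arXiv version) is the regret bound \eqref{zwx} below. We know of no proof other than theirs, which controls the empirical risk uniformly over all trees with a given number of leaves. That requires an inductive count of partitions, the Sauer--Shelah lemma, the covering bound for VC classes, symmetrization and Dudley's integral.

None of these tools is needed. The partition is independent of the sample, so it can be held fixed, and each leaf then fits a single number. The contributions of this paper are the following.
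\begin{itemize}
\item We prove a regret bound with explicit constants under the same assumptions (Theorem~\ref{main}). For a convex loss, a leaf is handled by Chebyshev's inequality at two points. For any other loss, it is handled by an exponential moment and the fundamental theorem of calculus.
\item We deduce \eqref{zwx} for all convex losses, and for non-convex losses under a weak growth condition on the Lipschitz constant (Corollary~\ref{cor}). We do not prove \eqref{zwx} for non-convex losses without that condition, because it is then false (Proposition~\ref{counter}).
\end{itemize}

The individual devices are known. Working cell by cell is classical for partitioning estimates \citep{gkkw}, and \citet{cfs} do so for M-estimators on quasi-uniform partitions. The two-point argument is a version, for the excess risk, of the convexity argument in Lemma~2 of \citet{hp}; see \citet{ferger} and \citet{ad} for related univariate arguments. The exponential moment bound for nonnegative variables is that of \citet{maurer}. Bounding a supremum by the integral of a derivative is the Sobolev-type step familiar from \citet{gallagher}. The only result we import is the law of a Mondrian cell, and no lemma of \citet{zwx} is used.

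\section{Background and Preliminaries}

\subsection{Task in Statistical Learning}

The sample $(X_i,Y_i)$, $1\le i\le n$, consists of independent copies of $(X,Y)\in[0,1]^d\times\R$. For a loss $\ell:\R\times\R\to[0,\infty)$, the risk and the empirical risk of $h:[0,1]^d\to\R$ are
\[
R(h)=\E\,\ell(h(X),Y),\qquad \hat R(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i).
\]
All functions, and all choices of minimizers, are taken to be measurable.

\subsection{Mondrian partitions}\label{sec:mondrian}

Start at time $0$ with the single cell $[0,1]^d$. Each cell, independently of the others, splits in two at a rate equal to the sum of its side lengths. The side to be cut is chosen with probability proportional to its length, and the cut is uniform on that side. The partition present at time $\lambda$ has the law $MP(\lambda,[0,1]^d)$.

We use the following description of one cell \citep[Proposition~1]{mgs}. Cut $d$ copies of $[0,1]$ at the points of independent Poisson processes of intensity $\lambda$, and let $J_j(t)$ be the interval containing $t$ in the $j$th copy. For each fixed $x\in[0,1]^d$, the Mondrian cell $A(x)$ containing $x$ satisfies, up to its boundary,
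\begin{equation}\label{cell}
A(x)\overset{\mathrm{law}}{=}J_1(x_1)\times\cdots\times J_d(x_d).
\end{equation}
Indeed, each side of this cell receives cuts at unit rate per unit length, whatever happens to the other sides.

\section{Methodology}

We recall the estimator of \citet{zwx}. Fix a stopping time $\lambda_n>0$, a threshold $\beta_n>0$ and a number of trees $B\ge1$. Draw partitions $\Pi_1,\dots,\Pi_B$ from $MP(\lambda_n,[0,1]^d)$, independently of each other and of the sample. On a cell $A\in\Pi_b$, the tree $\hat h_{b,n}$ takes the value
\[
\hat c_A\in\operatorname*{arg\,min}_{|z|\le\beta_n}\ \sum_{i:X_i\in A}\ell(z,Y_i).
\]
In a cell without data every $z$ is a minimizer, and $\hat c_A=0$ is chosen. The forest is
\[
\hat h_n=\frac1B\sum_{b=1}^B\hat h_{b,n}.
\]

\section{Main results}

Let $\S$ be the support of $Y$. The four assumptions are those of \citet{zwx}.

\begin{assump}\label{a1}
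The map $h\mapsto R(h)$ is convex.
\end{assump}

\begin{assump}\label{a2}
For some positive function $M_1$, all $v>0$, $y\in\S$ and $v_1,v_2\in[-v,v]$,
\[
|\ell(v_1,y)-\ell(v_2,y)|\le M_1(v,y)|v_1-v_2|.
\]
\end{assump}

\begin{assump}\label{a3}
For some positive function $M_2$, all $v>0$ and $y\in\S$,
\[
\sup_{|z|\le v}\ell(z,y)\le M_2(v,y)\qquad\text{and}\qquad\E M_2^2(v,Y)<\infty.
\]
\end{assump}

\begin{assump}\label{a4}
As $t\to\infty$, $\P(|Y|>t)=O(e^{-tw(t)/c})$ for some $c>0$ and some increasing function $w$ that tends to infinity.
\end{assump}

\begin{definition}[$(p,C)$-smooth class]
For $0<p\le1$ and $C>0$, let $\mathcal H^p(C)$ be the set of functions $h:[0,1]^d\to[-C,C]$ with $|h(x)-h(x')|\le C\|x-x'\|_2^p$ for all $x,x'$.
\end{definition}

To shorten the formulas, put
\begin{gather*}
\nu_n=\sqrt{\E M_2^2(\beta_n,Y)},\qquad V_n=\max\{\beta_n,\nu_n\},\\
L_n(v)=\sup_{|y|\le\ln n}M_1(v,y),\qquad \tau_n=\sqrt{\P(|Y|>\ln n)}.
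\end{gather*}
The inequality stated by \citet{zwx}, under Assumptions \ref{a1}--\ref{a4} and for $h\in\mathcal H^p(C)$, is
\begin{align}
\E R(\hat h_n)-R(h)\le{}& c_1\frac{V_n}{\sqrt n}(1+\lambda_n)^d+\frac{2d^{3p/2}CL_n(C)}{\lambda_n^p}\nonumber\\
&+\frac{c_2}{n}\Big(\sup_{|z|\le\beta_n}|\ell(z,\ln n)|+\nu_n+C\sqrt{\E M_1^2(C,Y)}\Big).\label{zwx}
\end{align}
Call the loss \emph{convex} if $\ell(\cdot,y)$ is convex for every $y\in\S$, and define
\[
\Gamma_n=\begin{cases}1&\text{if the loss is convex},\\
\ln\big(e+\beta_nL_n(\beta_n)/V_n\big)&\text{otherwise}.\end{cases}
\]

\begin{theorem}[Regret bound]\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold. For every $h\in\mathcal H^p(C)$ and $\beta_n\ge C$,
\[
\E R(\hat h_n)-R(h)\le
\underbrace{3V_n\sqrt{\frac{\Gamma_n(1+\lambda_n)^d}{n}}}_{\text{generalization error}}
+\underbrace{\frac{d^{p/2}CL_n(C)}{\lambda_n^p}}_{\text{approximation error}}
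+\underbrace{\Big(\nu_n+2C\sqrt{\E M_1^2(C,Y)}\Big)\tau_n}_{\text{tail of }Y}.
\]
\end{theorem}

\begin{corollary}[The bound of Zhan, Wang and Xia]\label{cor}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $h\in\mathcal H^p(C)$ and $\beta_n\ge C$. Put $c_1=3$ and $c_2=1+2\sup_{k\ge1}k\tau_k$, which is finite. Then \eqref{zwx} holds for every convex loss, and more generally whenever
\begin{equation}\label{growth}
\Gamma_n\le(1+\lambda_n)^d.
\end{equation}
If \eqref{growth} fails, then \eqref{zwx} holds with $\Gamma_n$ in place of $(1+\lambda_n)^d$.
\end{corollary}

\begin{remark}
Condition \eqref{growth} can fail only for a non-convex loss with $L_n(\beta_n)>\exp\{(1+\lambda_n)^d\}-e$. It is absent from \citet{zwx} because of a slip in their display (A.3). That display bounds a covering number at radius $\varepsilon/M_1(\beta_n,\ln n)$, but its right side omits $M_1$. Restoring this factor puts a logarithm like $\Gamma_n$ into their entropy integral.
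\end{remark}

\begin{remark}\label{conv}
Two conventions are implicit in the original proof and explicit here: $\beta_n\ge C$, and $c_2$ depends on the tail of $Y$. Section~\ref{sec:necessary} shows that both are needed. If $\beta_n\to\infty$, the finitely many $n$ with $\beta_n<C$ can be absorbed into $c_2$, since $R(\hat h_n)\le\nu_n$.
\end{remark}

\section{Examples}

\subsection{Convex losses}

The losses that \citet{zwx} use for least squares, generalized, Huber and quantile regression and for classification are convex, so $\Gamma_n=1$. If a negative log-likelihood takes negative values, let $M_2$ bound $|\ell|$ and add $M_2(\beta_n,y)$ to the loss. This makes it nonnegative on $[-\beta_n,\beta_n]$ and doubles $\nu_n$, while the estimator and the regret are unchanged.

Suppose that Assumption~\ref{a4} holds and that $V_n$, $L_n(C)$ and $\E M_1^2(C,Y)$ are bounded by a power of $\ln n$. With $\lambda_n=n^{1/(2p+d)}$, Theorem~\ref{main} gives a regret of order at most $n^{-p/(2p+d)}$, up to logarithms. The rate obtained from \eqref{zwx} is $n^{-p/(2p+2d)}$. For least squares with a $(p,C)$-smooth regression function, the faster rate $n^{-2p/(2p+d)}$ is known \citep{mgs}.

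\subsection{Why the conditions are needed}\label{sec:necessary}

A convex risk does not prevent the loss from oscillating so quickly that one real parameter fits the whole sample.

\begin{proposition}\label{counter}
There are a loss and a law of $(X,Y)$, not depending on $n$, that satisfy Assumptions \ref{a1}--\ref{a4} and have the following property. For $h=0$, $p=C=1$, $\beta_n=\ln n$, $\lambda_n=n^{1/(4d)}$ and any $B$,
\[
\liminf_{n\to\infty}\big(\E R(\hat h_n)-R(h)\big)\ge1,
\]
whereas the right side of \eqref{zwx} tends to $0$ for any fixed $c_1,c_2$.
\end{proposition}

The conventions of Remark~\ref{conv} are needed even for convex losses. For the first, take the squared loss, $Y\equiv1$, $h\equiv1$ and $\beta_n=1/2$. The regret is then at least $1/4$ for all $n$ and $\lambda_n$.

For the second, let $d,B,p,C,\beta_n,\lambda_n$ all equal $1$. Take $X$ uniform, $Y=X+1+\ln n$, $\ell(v,y)=|v-y+1+\ln n|$ and $h(x)=x$. The tree has no cut with probability $1/e$, so the regret is at least $1/(4e)$. We may take $M_1=1$ on $\S$ and $M_1=1/n$ elsewhere. With absolute constants, \eqref{zwx} would then bound the regret by $O(n^{-1/2})$.

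\section{Conclusion}

The regret bound for generalized Mondrian forests reduces to a univariate estimate in each leaf. The Mondrian process enters only through the mean number of cells and the mean squared distance from a point to the center of its cell. The argument therefore applies to any data-independent partition for which these two quantities can be bounded.

\appendix
\section{Proofs}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand\theequation{A.\arabic{equation}}
\renewcommand\thetheorem{A\arabic{theorem}}

Write $\beta=\beta_n$ and $\lambda=\lambda_n$, and let $\E_n$ denote the average over the sample. We begin with two consequences of \eqref{cell}. The first is Proposition~2 of \citet{mgs}, and the second is a variant of their diameter bound.

\begin{lemma}\label{geom}
In a partition with law $MP(\lambda,[0,1]^d)$, let $K$ be the number of cells and $\xi(x)$ the center of $A(x)$. Then $\E K=(1+\lambda)^d$, and $\E\|x-\xi(x)\|_2^2\le d/\lambda^2$ for every $x$.
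\end{lemma}

\begin{proof}
Each cell contributes $1$ to the integral of $1/\operatorname{vol}A(x)$ over the cube. Hence, by \eqref{cell},
\[
\E K=\int_{[0,1]^d}\E\frac{1}{\operatorname{vol}A(x)}\,dx
=\prod_{j=1}^d\E\int_0^1\frac{dt}{|J_j(t)|}=(1+\lambda)^d,
\]
since the last integral counts the intervals in the $j$th copy of $[0,1]$. Next, let $U,U'$ be the distances from $x_j$ to the ends of $J_j(x_j)$. They are truncated exponential variables of rate $\lambda$, so
\[
\E(x_j-\xi_j(x))^2=\tfrac14\E(U-U')^2\le\tfrac14(\E U^2+\E U'^2)\le\lambda^{-2}.\qedhere
\]
\end{proof}

\noindent\textit{Proof of Theorem \ref{main}.}
The trees have the same law, so Assumption~\ref{a1} gives $\E R(\hat h_n)\le\E R(\hat h_{1,n})$. Let $K$ and $\xi$ refer to $\Pi_1$, and put $\bar h(x)=h(\xi(x))$. This function is constant on cells, and $|\bar h|\le C\le\beta$. We have
\[
\E R(\hat h_n)-R(h)\le\E\big(R(\hat h_{1,n})-R(\bar h)\big)+\big(\E R(\bar h)-R(h)\big)=:I+II.
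\]

\medskip
\noindent\textit{Analysis of Part I.}
Condition on $\Pi_1$, which leaves the law of the sample unchanged. With expectations taken conditionally, we show that
\begin{equation}\label{goal}
\Delta:=\E R(\hat h_{1,n})-R(\bar h)\le3V_n\sqrt{\Gamma_nK/n}+\nu_n\tau_n.
\end{equation}
For a cell $A$ and $|z|\le\beta$, put
\begin{gather*}
f_A(z)=\ell(z,Y)\I(X\in A),\qquad r_A(z)=\E f_A(z),\qquad \hat r_A(z)=\E_nf_A(z),\\
\sigma_A^2=\E\big(M_2^2(\beta,Y)\I(X\in A)\big),\qquad q_A=\P(X\in A).
\end{gather*}
Then $\hat c_A$ minimizes $\hat r_A$, $R(\hat h_{1,n})=\sum_Ar_A(\hat c_A)$, and $\sum_A\sigma_A^2=\nu_n^2$.

\medskip
\noindent\textit{Case I: the loss is convex.}
By dominated convergence $r_A$ is continuous, so it has a minimizer $z^*\in[-\beta,\beta]$. Fix $t>0$. On each side of $z^*$, mark the nearest point at which $r_A=r_A(z^*)+t$, if there is one. There are at most two marked points, and they do not depend on the sample.

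If $r_A(\hat c_A)>r_A(z^*)+t$, some marked point $z$ lies between $z^*$ and $\hat c_A$. Convexity then gives
\[
\hat r_A(z)\le\max\{\hat r_A(z^*),\hat r_A(\hat c_A)\}=\hat r_A(z^*).
\]
For each marked $z$, however, $\hat r_A(z)-\hat r_A(z^*)$ has mean $t$. Its variance is at most $\sigma_A^2/n$, because $0\le f_A\le M_2(\beta,Y)\I(X\in A)$. By Chebyshev's inequality it is nonpositive with probability at most $\sigma_A^2/(nt^2)$. Therefore
\[
\E r_A(\hat c_A)-\min r_A\le\int_0^\infty\min\Big\{1,\frac{2\sigma_A^2}{nt^2}\Big\}\,dt=\frac{2\sqrt2\,\sigma_A}{\sqrt n}.
\]
Sum over the cells. Since $R(\bar h)\ge\sum_A\min r_A$ and $\sum_A\sigma_A\le\nu_n\sqrt K$, we obtain \eqref{goal}.

\medskip
\noindent\textit{Case II: the loss is not convex.}
We may assume that $L:=L_n(\beta)$ is finite. Put
\[
g_A(z)=f_A(z)\I(|Y|\le\ln n),\qquad Z_A(z)=(\E-\E_n)g_A(z).
\]
By minimality, $\E\hat R(\hat h_{1,n})\le\E\hat R(\bar h)=R(\bar h)$. Also $0\le f_A-g_A\le M_2(\beta,Y)\I(X\in A,|Y|>\ln n)$. These facts and the Cauchy--Schwarz inequality give
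\begin{equation}\label{erm}
\Delta\le\sum_A\E\big[(r_A-\hat r_A)(\hat c_A)\big]\le\sum_A\E\sup_{|z|\le\beta}Z_A(z)+\nu_n\tau_n.
\end{equation}

For $s>0$ and a fixed $z$, we have
\begin{equation}\label{moments}
\E e^{2sZ_A(z)}\le e^{2s^2\sigma_A^2/n},\qquad \E\big(Z_A'(z)^2\big)\le L^2q_A/n.
\end{equation}
For the first bound, $e^{-u}\le1-u+u^2/2$ on $u\ge0$ implies $\E e^{-ag_A(z)}\le\exp(-a\E g_A(z)+a^2\sigma_A^2/2)$ for $a>0$. Take $a=2s/n$ and multiply over the sample. For the second, the Lipschitz function $g_A$ is the integral of a jointly measurable derivative with $|g_A'|\le L\,\I(X\in A)$. By Fubini's theorem, $Z_A$ is the integral of the centered average $Z_A':=(\E-\E_n)g_A'$, whose variance is at most $L^2q_A/n$.

The fundamental theorem of calculus gives
\[
\sup_{|z|\le\beta}e^{sZ_A(z)}\le e^{sZ_A(0)}+s\int_{-\beta}^{\beta}|Z_A'(z)|\,e^{sZ_A(z)}\,dz.
\]
Take expectations, using Jensen's inequality on the left and Cauchy--Schwarz with \eqref{moments} on the right:
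\[
\exp\Big(s\,\E\sup_{|z|\le\beta}Z_A(z)\Big)\le e^{s^2\sigma_A^2/n}\Big(1+2s\beta L\sqrt{q_A/n}\Big).
\]
Now take logarithms and sum over the cells. The map $q\mapsto\ln(1+b\sqrt q)$ is concave for $b\ge0$, and $\sum_Aq_A=1$, so
\begin{equation}\label{sum}
\sum_A\E\sup_{|z|\le\beta}Z_A(z)\le\frac{s\nu_n^2}{n}+\frac Ks\ln\Big(1+\frac{2s\beta L}{\sqrt{nK}}\Big).
\end{equation}
Choose $s=\sqrt{\Gamma_nnK}/V_n$. As $e^{\Gamma_n}=e+\beta L/V_n$, the argument of the logarithm is
\[
1+2\sqrt{\Gamma_n}\,\beta L/V_n\le2\sqrt{\Gamma_n}\,e^{\Gamma_n}\le e^{2\Gamma_n}.
\]
The right side of \eqref{sum} is thus at most $(1+2)V_n\sqrt{\Gamma_nK/n}$, and \eqref{erm} gives \eqref{goal}.

\medskip
In both cases, averaging \eqref{goal} over $\Pi_1$ with $\E\sqrt K\le\sqrt{\E K}$ and Lemma~\ref{geom} yields
\[
I\le3V_n\sqrt{\Gamma_n(1+\lambda)^d/n}+\nu_n\tau_n.
\]

\medskip
\noindent\textit{Analysis of Part II.}
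Both $h$ and $\bar h$ take values in $[-C,C]$. By Assumption~\ref{a2},
\[
\ell(\bar h(X),Y)-\ell(h(X),Y)\le CL_n(C)\|X-\xi(X)\|_2^p+2CM_1(C,Y)\I(|Y|>\ln n).
\]
Since $X$ is independent of $\Pi_1$, Lemma~\ref{geom} and Jensen's inequality give $\E\|X-\xi(X)\|_2^p\le(d/\lambda^2)^{p/2}$. Applying Cauchy--Schwarz to the last term, we get
\[
II\le d^{p/2}CL_n(C)\lambda^{-p}+2C\sqrt{\E M_1^2(C,Y)}\;\tau_n.
\]
Adding the bounds for $I$ and $II$ proves the theorem. \hfill$\Box$

\bigskip
\noindent\textit{Proof of Corollary \ref{cor}.}
In Assumption~\ref{a4}, $w(t)/c\ge2$ for large $t$. Hence $\tau_k^2=O(k^{-2})$, so $c_2$ is finite and $2\tau_n\le c_2/n$. Now apply Theorem~\ref{main}, using $d^{p/2}\le2d^{3p/2}$ and $\sqrt{\Gamma_n(1+\lambda)^d}\le\max\{\Gamma_n,(1+\lambda)^d\}$. \hfill$\Box$

\bigskip
\noindent\textit{Proof of Proposition \ref{counter}.}
Let $X$ and $Y$ be independent and uniform on $[0,1]^d$ and $[0,1]$. For each $k\ge4$, divide $[0,1]$ into $2k$ equal intervals, and consider the finitely many functions equal to $2$ on $k$ of these intervals and to $0$ elsewhere. Assign to each such function its own point, called a knot, in $(\ln(k-1),\ln k]$. Let $\omega(v,\cdot)=1$ for $v\le1$, and let $\omega(v,\cdot)$ be the assigned function when $v$ is a knot. Interpolate linearly in $v$ elsewhere. Then $0\le\omega\le2$ and $\E\,\omega(v,Y)=1$ for all $v$. Define
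\[
\ell(v,y)=(1+|v|)\,\omega(v,y).
\]

The risk $R(h)=1+\E|h(X)|$ is convex. A bounded interval contains finitely many knots, so Assumption~\ref{a2} holds, with $M_1(1,y)=1$. Assumption~\ref{a3} holds with $M_2(v,y)=2(1+v)$, and $Y$ is bounded. For the stated parameters, the right side of \eqref{zwx} is $O(n^{-1/4}\ln n+n^{-1/(4d)})$.

Let $n\ge4$. The points $Y_1,\dots,Y_n$ miss at least $n$ of the $2n$ intervals, so some knot $v\le\ln n$ has $\ell(v,Y_i)=0$ for all $i$. On the other hand, $\ell(v,y)\ge1$ for $v\le1$. Thus $\hat c_A>1$ in every cell that contains data, while $\hat c_A=0$ in the others. Using $q(1-q)^n\le1/n$ and Lemma~\ref{geom}, we conclude that
\[
\E R(\hat h_n)-R(0)=\E\,\hat h_{1,n}(X)\ge1-\E\sum_{A\in\Pi_1}q_A(1-q_A)^n\ge1-\frac{(1+\lambda_n)^d}{n},
\]
and the last expression tends to $1$. \hfill$\Box$

\end{document}
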